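\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\Omega}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\BP}{BP}

\begin{document}

\title{A short derivation of the dynamic Beckmann equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the dynamic model of congestion on a graph introduced by Chang-Lara and Zapeta-Tzul. Their main theorem describes the optimal flows by discrete partial differential equations, and is deduced from the Karush--Kuhn--Tucker theorem. We give a short proof that assumes only linear algebra and calculus. The multipliers come from a single rule: treat an inequality as an equality, and delete it if its multiplier has the wrong sign. We also recover the bounds on the support of the edge flow without decomposing the flow into paths. Finally, we present examples that justify two small corrections to the original statements.
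\end{abstract}
\subjclass[2020]{90B20, 90C46}
\keywords{Traffic congestion, Beckmann problem, Lagrange multipliers, Farkas' lemma}

\maketitle

\section{Introduction}

We study how a population moves between two distributions on a finite graph, in at most $T$ steps, when the cost of each edge depends on the traffic. Since the work of Wardrop \cite{Wardrop} and of Beckmann, McGuire, and Winsten \cite{BMW}, equilibria of such models have been computed by minimizing a potential over edge flows. Chang-Lara and Zapeta-Tzul \cite{CZ} formulated a dynamic version of this problem, with non-local costs and affine constraints on the initial and final distributions.

Their main result, \cite[Theorem 4.8]{CZ}, states that every minimizer satisfies a conservation law and a \textit{constitutive relation}, and that these equations characterize the minimizers when the potential is convex. The only difficulty is the existence of multipliers with the right signs, because the constraints may be linearly dependent and the potential need not be convex. In \cite{CZ} this is obtained by quoting the Karush--Kuhn--Tucker theorem for affine constraints.

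Our purpose is to give a complete proof that is as simple as possible. The theorem is restated as Theorem \ref{thm:main}, and all of its proof is in Section \ref{sec:main}. To find the multipliers, we impose one of the inequalities as an equality. If its multiplier is non-negative we are done. If it is negative, then that very multiplier shows that the inequality was not needed. Either way the problem has one inequality fewer, and once none is left it is solved by an orthogonal projection onto a subspace. The argument uses no separation theorem, compactness, pivoting, or elimination of variables.

The main application of the equations in \cite{CZ} is to bound the support of the edge flow (Theorems 3.14 and 4.9 there). Section \ref{sec:support} gives short proofs of both bounds. The comparison of two paths behind them is the one in \cite{CZ}. What we change is that a sum over a level set replaces the Smirnov decomposition, which takes two inductions in that article.

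Two statements need small corrections, and Section \ref{sec:examples} gives a counterexample for each. In \cite[Theorem 4.8]{CZ} a minus sign is missing from the final value of the multiplier; we prove the theorem with the sign that the derivation in \cite{CZ} actually produces. In \cite[Theorem 4.9]{CZ}, paths with no edges must be excluded from the distance when the two distributions have overlapping supports.

\subsection{Related work}

Theorem \ref{thm:main} contains Farkas' lemma \cite{Farkas} as a special case (Section \ref{sec:loops}). Every self-contained proof must therefore prove that lemma, and the simplest one known to us from the literature is the standard linearization followed by a short proof of Farkas' lemma. We keep the linearization. The simplification is in the proof of the lemma, which is our Lemma \ref{lem:sign}.

The geometric proofs first show that a finitely generated cone is closed and then project onto it; see Kager \cite{Kager} for a short version. The proofs of Dax \cite{Dax}, Avis and Kaluzny \cite{AK}, and Forsgren and Wright \cite{FW} rely on the termination of an algorithm or on a perturbation that removes degeneracy. The idea of releasing a constraint with a negative multiplier comes from the simplex and active set methods. Here the base point never moves, so cycling and degeneracy do not arise.

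Closest to ours are the inductive proofs of Gale \cite{Gale}, Komornik \cite{Komornik}, and Bartl \cite{Bartl}. The last one is the shortest that we know, and is the basis of the recent formalization by Dvorak and Kolmogorov \cite{DK}. In the notation of Lemma \ref{lem:sign}, its inductive step goes as follows. If the inequality $a_p\cdot h\geq0$ cannot be dropped, one chooses a vector $z$ that witnesses this, normalized by $a_p\cdot z=-1$. One replaces the data by
\[
a_k+(a_k\cdot z)a_p, \qquad c+(c\cdot z)a_p,
\]
and verifies the hypothesis for the new system. After applying the induction one substitutes back, finds $\lambda_p=\sum_{k\neq p}\lambda_k\,a_k\cdot z-c\cdot z$, and checks its sign. Equality constraints are then handled as pairs of inequalities. We use the same dichotomy, which is also that of deletion and contraction in oriented matroids \cite{BK}, but we admit equalities from the start and examine the two cases in the opposite order. The witness, the normalization, the modified system, and the formula for $\lambda_p$ all disappear. The price is one orthogonal projection in the base case.

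Reducing inequalities to equalities is also the idea of Conforti, Di Summa, and Zambelli \cite{CDZ}, whose proof is presented in \cite[Section 10]{vS}. It passes through a structure theorem for minimally infeasible systems, which we do not need. We are not aware of an earlier appearance of the argument in Section \ref{sec:sign}, although the literature on Farkas' lemma is too large to rule one out.

\section{Preliminaries}

We follow the notation of \cite{CZ}, except that we write $A^\top$ for the transpose of $A$. Inequalities and minima of vectors are taken coordinatewise. In particular, $\min\{p,q\}=0$ means that $p\geq 0$, $q\geq0$, and $p\cdot q=0$.

\subsection{The Beckmann problem}

Let $G=(N,E)$ be a finite directed graph, with $E\subseteq N\times N$, and let $\mathcal P(N)$ be the set of probability distributions on $N$. The edge $e$ goes from $e^-$ to $e^+$. For $i\in\R^E$ and $u\in\R^N$ we set
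\[
\dv i(x):=\sum_{e^-=x}i(e)-\sum_{e^+=x}i(e),\qquad Du(e):=u(e^+)-u(e^-).
\]
Comparing the coefficients of each $i(e)$ gives the integration by parts formula
\begin{equation}\label{eq:parts}
u\cdot\dv i=-Du\cdot i.
\end{equation}

\begin{definition}[Beckmann problem]
Given $\mathcal M\subseteq\R^N$, a flow $i\in\R^E$ is feasible if $i\geq0$ and $\dv i\in\mathcal M$. We write $\BP(G,\mathcal M,H)$ for the set of minimizers of a potential $H$ among the feasible flows.
\end{definition}

\subsection{The extended graph}

Fix an integer $T\geq1$. The graph $G^{T,\W}$ has nodes $N^{T,\W}:=N\times\{0,\ldots,T,\W\}$, where the layer $\W$ collects the mass that has finished its trip. Its set of edges is $E^{T,\W}:=E^T\cup E^\W$, where
\begin{align*}
E^T&:=\{(x,y,t):=((x,t-1),(y,t)) \mid (x,y)\in E,\ 1\leq t\leq T\},\\
E^\W&:=\{((x,t),(x,\W)) \mid x\in N,\ 1\leq t\leq T\}.
\end{align*}
A potential on $\R^{E^T}$ is regarded as a function on $\R^{E^{T,\W}}$ that does not depend on the coordinates in $E^\W$.

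For $\mu\in\R^N$, let $\iota_0[\mu]\in\R^{N^{T,\W}}$ be equal to $\mu$ on the layer $0$ and to zero elsewhere, and define $\iota_\W$ in the same way for the layer $\W$. A set $S$ of admissible pairs of initial and final distributions determines
\[
\mathcal M^\W(S):=\{\iota_0[\mu]-\iota_\W[\nu] \mid (\mu,\nu)\in S\}.
\]

\section{The dynamic Beckmann equations}\label{sec:main}

\subsection{The constitutive relations}

For $k\in\{1,2\}$, fix linear maps $A_{k,\pm}\colon\R^N\to\R^{m_k}$ and vectors $b_k\in\R^{m_k}$, and let
\[
S:=\{(\mu,\nu)\in\R^N\times\R^N \mid A_{1,-}[\mu]+A_{1,+}[\nu]=b_1,\ A_{2,-}[\mu]+A_{2,+}[\nu]\geq b_2\}.
\]
The assumption $S\subseteq\mathcal P(N)\times\mathcal P(N)$ made in \cite{CZ} will not be needed. For $f\in\R^{N^{T,\W}}$ we abbreviate
\[
A_k[f]:=A_{k,-}[f(\cdot,0)]-A_{k,+}[f(\cdot,\W)].
\]
The feasible flows for $\mathcal M^\W(S)$ are then the solutions of
\begin{equation}\label{eq:feasible}
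i\geq0,\qquad A_2[\dv i]\geq b_2,\qquad A_1[\dv i]=b_1,\qquad \dv i=0\text{ in }N\times\{1,\ldots,T\}.
\end{equation}

\begin{theorem}[{\cite[Theorem 4.8]{CZ}}]\label{thm:main}
Let $H\in C^1(\R^{E^T})$. If $i\in\BP(G^{T,\W},\mathcal M^\W(S),H)$, then there are $u\in\R^{N^{T,\W}}$, $u_1\in\R^{m_1}$, and $u_2\in\R^{m_2}$ with
\begin{equation}\label{eq:boundary}
u(\cdot,0)=A_{1,-}^\top[u_1]-A_{2,-}^\top[u_2],\qquad -u(\cdot,\W)=A_{1,+}^\top[u_1]-A_{2,+}^\top[u_2],
\end{equation}
and
\begin{equation}\label{eq:main}
\begin{cases}
\min\{i,\nabla H(i)-Du\}=0\text{ in }E^{T,\W},\\
\dv i=0\text{ in }N\times\{1,\ldots,T\},\\
\min\{A_2[\dv i]-b_2,u_2\}=0,\\
A_1[\dv i]=b_1.
\end{cases}
\end{equation}
Conversely, if $H$ is convex and \eqref{eq:boundary}--\eqref{eq:main} hold, then $i\in\BP(G^{T,\W},\mathcal M^\W(S),H)$.
\end{theorem}

The multipliers are supplied by the following form of Farkas' lemma, proved in Section \ref{sec:sign}.

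\begin{lemma}\label{lem:sign}
Let $I$ and $J$ be disjoint finite sets, and let $c,a_k\in\R^n$ for $k\in I\cup J$. Assume that $c\cdot h\geq0$ for every $h$ in
\[
K(I,J):=\{h\in\R^n \mid a_k\cdot h\geq0\text{ for }k\in I,\ a_k\cdot h=0\text{ for }k\in J\}.
\]
Then $c=\sum_{k\in I\cup J}\lambda_ka_k$ for some real coefficients with $\lambda_k\geq0$ for $k\in I$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Notice first that, by the definition of $A_k$, condition \eqref{eq:boundary} says exactly that
\begin{equation}\label{eq:u}
u=A_1^\top[u_1]-A_2^\top[u_2]+w\qquad\text{for some $w$ vanishing on the layers $0$ and $\W$.}
\end{equation}

Let $i$ be a minimizer. Let $J$ index the scalar equalities in \eqref{eq:feasible}, let $I$ index the scalar inequalities that are tight at $i$, and let $a_k\cdot i$ be the left-hand side of the constraint $k$. If $h\in K(I,J)$, then $i+\varepsilon h$ is feasible for small $\varepsilon>0$, and so $\nabla H(i)\cdot h\geq0$. We apply Lemma \ref{lem:sign} to $c=\nabla H(i)$, and give coefficient zero to the inequalities that are not tight. Call $\lambda$, $u_2$, $-u_1$, and $-w$ the coefficients of the four groups in \eqref{eq:feasible}, with $w$ extended by zero to the layers $0$ and $\W$. Then
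\begin{equation}\label{eq:slack}
\min\{i,\lambda\}=0,\qquad\min\{A_2[\dv i]-b_2,u_2\}=0,
\end{equation}
and for every $h\in\R^{E^{T,\W}}$
\begin{equation}\label{eq:identity}
\nabla H(i)\cdot h=\lambda\cdot h+u_2\cdot A_2[\dv h]-u_1\cdot A_1[\dv h]-w\cdot\dv h.
\end{equation}
Define $u$ by \eqref{eq:u}. By \eqref{eq:parts}, the right-hand side of \eqref{eq:identity} is $\lambda\cdot h-u\cdot\dv h=(\lambda+Du)\cdot h$. Hence \eqref{eq:identity} is equivalent to $\lambda=\nabla H(i)-Du$, and \eqref{eq:main} follows from \eqref{eq:feasible} and \eqref{eq:slack}.

Conversely, assume \eqref{eq:boundary}--\eqref{eq:main}. Then $i$ is feasible, and \eqref{eq:slack}--\eqref{eq:identity} hold with $\lambda:=\nabla H(i)-Du$ and with $w$ as in \eqref{eq:u}. If $H$ is convex and $j$ is feasible, the choice $h=j-i$ gives
\[
H(j)-H(i)\geq\nabla H(i)\cdot(j-i)=\lambda\cdot j+u_2\cdot(A_2[\dv j]-b_2)\geq0.\qedhere
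\]
\end{proof}

\subsection{The sign of the multipliers}\label{sec:sign}

\begin{proof}[Proof of Lemma \ref{lem:sign}]
We use induction on $\#I$, for all $J$ at once. If $I=\emptyset$, write $c=\sum_{k\in J}\lambda_ka_k+r$ with $r$ orthogonal to every $a_k$. The hypothesis at $h=-r$ gives $r=0$.

Otherwise, pick $p\in I$ and let $I':=I\setminus\{p\}$. Since $K(I',J\cup\{p\})\subseteq K(I,J)$, the inductive hypothesis gives
\[
c=\sum_{k\in I\cup J}\lambda_ka_k,\qquad\lambda_k\geq0\text{ for }k\in I'.
\]
If $\lambda_p\geq0$ we are done. If $\lambda_p<0$, then $c\cdot h\geq0$ for every $h\in K(I',J)$. Indeed, this is the hypothesis when $a_p\cdot h\geq0$, and otherwise $c\cdot h\geq\lambda_p\,a_p\cdot h>0$. The inductive hypothesis for $(I',J)$ now gives the required expression for $c$, with coefficient zero on $a_p$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{remark}
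If we omit the last constraint in \eqref{eq:feasible} and its multiplier $w$, the same proof applies to any finite graph and any linear maps $A_1$ and $A_2$. This gives the static constitutive relations of \cite[Section 3.2]{CZ}.
\end{remark}

\section{Bounds on the support of the edge flow}\label{sec:support}

Paths are allowed to repeat nodes. Let $d(x,y)$ be the least number of edges in a path of $G$ from $x$ to $y$, and let $d_+(x,y)$ be the same minimum over paths with at least one edge. A minimum over the empty set is $+\infty$. The two quantities agree when $x\neq y$. For $X,Y\subseteq N$, we denote their maxima over $X\times Y$ by $\diam(X,Y)$ and $\diam_+(X,Y)$.

\begin{lemma}\label{lem:level}
Let $G=(N,E)$ be a finite directed graph, $\mu,\nu\in\mathcal P(N)$, and $i\in\R^E_{\geq0}$ with $\dv i=\mu-\nu$. Assume that some $\varphi\in\R^N$ satisfies $D\varphi>0$ on $\{i>0\}$. Then $i\leq1$, and every path in $\{i>0\}$ with at least one edge extends to a path in $\{i>0\}$ from $\{\mu>0\}$ to $\{\nu>0\}$.
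\end{lemma}

\begin{proof}
Let $i(e)>0$ and $U:=\{\varphi\leq\varphi(e^-)\}$. The edge $e$ leaves $U$ and no edge of $\{i>0\}$ enters it. Hence $i(e)\leq\sum_{x\in U}\dv i(x)\leq\sum_{x\in U}\mu(x)\leq1$.

Since $\varphi$ increases along them, paths in $\{i>0\}$ do not repeat nodes, so each one extends to a maximal one. The first node of a maximal path has outflow and no inflow, so $\mu>0$ there. In the same way, $\nu>0$ at its last node.
\end{proof}

\subsection{The static problem}

The next result gives \cite[Theorem 3.14]{CZ} with the explicit constant $C=M/m$.

\begin{theorem}\label{thm:static}
Let $H\in C^1(\R^E_{\geq0})$ satisfy $\partial_eH\geq m>0$ for all $e\in E$, and let $M$ be the maximum of these derivatives over $[0,1]^E$. If $\mu,\nu\in\mathcal P(N)$ and
\[
\min\{i,\nabla H(i)-Du\}=0,\qquad\dv i=\mu-\nu,
\]
then no path in $\{i>0\}$ has more than $Mm^{-1}\diam(\{\mu>0\},\{\nu>0\})$ edges.
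\end{theorem}

\begin{proof}
On $\{i>0\}$ we have $Du=\nabla H(i)\geq m$, so Lemma \ref{lem:level} applies with $\varphi=u$. Thus $i\leq1$, and $Du\leq\nabla H(i)\leq M$ on every edge. Extend a given path in $\{i>0\}$ with $\ell\geq1$ edges to one from $x\in\{\mu>0\}$ to $y\in\{\nu>0\}$. Summing $Du$ along it, and then along a shortest path from $x$ to $y$, we get
\[
m\ell\leq u(y)-u(x)\leq Md(x,y).\qedhere
\]
\end{proof}

\subsection{The dynamic problem}

For a flow on $G^{T,\W}$, let $i(t)\in\R^E$ be the vector with coordinates $i(x,y,t)$. The next result is \cite[Theorem 4.9]{CZ}, without its lower bound on $T$ and with $\diam_+$ in place of $\diam$. The two diameters coincide when $\mu$ and $\nu$ have disjoint supports.

\begin{theorem}\label{thm:dynamic}
Let $H^T(i)=\sum_{t=1}^TH(i(t),t)$, where each $H(\cdot,t)$ is differentiable on $\R^E_{\geq0}$ and $0<m\leq\partial_eH(\cdot,t)\leq M$ on $[0,1]^E$ for all $e\in E$. If $\mu,\nu\in\mathcal P(N)$ and
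\[
\min\{i,\nabla H^T(i)-Du\}=0\text{ in }E^{T,\W},\qquad\dv i=\iota_0[\mu]-\iota_\W[\nu],
\]
then
\[
T_0:=\max\{t\in\{1,\ldots,T\} \mid i(t)\neq0\}\leq Mm^{-1}\diam_+(\{\mu>0\},\{\nu>0\}).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:level} on $G^{T,\W}$ with $\varphi(x,t)=t$ and $\varphi(x,\W)=T+1$. Since $i\leq1$, the cost $\nabla H^T(i)$ lies between $m$ and $M$ on $E^T$, and it vanishes on $E^\W$. An edge of $E^T$ used at time $T_0$ extends to a path in $\{i>0\}$ from some $(x,0)$ to some $(y,\W)$, with $\mu(x)>0$ and $\nu(y)>0$. This path has exactly $T_0$ edges in $E^T$, so its projection to $G$ shows that $d_+(x,y)\leq T_0\leq T$. A path realizing $d_+(x,y)$ therefore lifts to a second path from $(x,0)$ to $(y,\W)$. Summing $Du$ along the two paths gives
\[
mT_0\leq u(y,\W)-u(x,0)\leq Md_+(x,y).\qedhere
\]
\end{proof}

\section{Analysis of some examples}\label{sec:examples}

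In this section $T=1$. None of these examples is used in the proofs above.

\subsection{One road}

In \cite[Theorem 4.8]{CZ}, the second condition in \eqref{eq:boundary} is printed with $u(\cdot,\W)$ in place of $-u(\cdot,\W)$. With that sign both implications fail.

Let $N=\{a,b\}$, $E=\{(a,a),(a,b)\}$, and $H(i)=i(a,b,1)$, and define $S$ by
\[
\mu(a)=1,\qquad\mu(b)=0,\qquad\nu(a)+\nu(b)=1,\qquad\nu(a)\geq0,\qquad\nu(b)\geq1/2.
\]
A feasible flow is determined by $s=\nu(b)\in[1/2,1]$, and $H$ takes the value $s$ on it. Write $u_1=(p_a,p_b,r)$ and $u_2=(\alpha,\beta)$. The printed conditions read
\[
u(a,0)=p_a,\qquad u(b,0)=p_b,\qquad u(a,\W)=r-\alpha,\qquad u(b,\W)=r-\beta.
\]

At the minimizer $s=1/2$ all four edges carry flow, so \eqref{eq:main} gives $u(b,\W)-u(a,\W)=1$ and $\alpha=0$. This forces $\beta=-1$, which contradicts $u_2\geq0$. On the other hand, the maximizer $s=1$ does solve the printed system. It suffices to take $u_1=(0,0,1)$, $u_2=(1,0)$, $u(b,1)=u(b,\W)=1$, and $u=0$ elsewhere.

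\subsection{One loop}

Let $G$ consist of one node with a loop, and let $H(i,t)=i$, so that $m=M=1$ and $\mu=\nu$. The flow equal to $1$ on both edges of $G^{1,\W}$ solves the equations of Theorem \ref{thm:dynamic}, with $u$ equal to $0,1,1$ on the layers $0,1,\W$. Here $T_0=1$, while $\diam(\{\mu>0\},\{\nu>0\})=0$. Hence $\diam_+$ cannot in general be replaced by $\diam$. The reason is that $E^\W$ has no edges leaving the layer $0$.

\subsection{Several loops}\label{sec:loops}

Finally, we check that Theorem \ref{thm:main} contains Farkas' lemma. Let $c,a_1,\ldots,a_q\in\R^n$ be such that $c\cdot h\geq0$ whenever $a_k\cdot h\geq0$ for all $k$. Take $N=\{0,\ldots,n\}$ and $E=\{(x,x) \mid x\in N\}$, and extend the given vectors by zero at the node $0$. Let $\bar\mu$ be the uniform distribution on $N$, let $H(i)=\sum_xc(x)i(x,x,1)$, and define $S$ by
\[
\mu-\nu=0,\qquad\one\cdot\mu=1,\qquad\mu\geq0,\qquad a_k\cdot\mu\geq a_k\cdot\bar\mu\quad(1\leq k\leq q).
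\]
A feasible flow is determined by $\mu$, and $H$ takes the value $c\cdot\mu$ on it, so $\bar\mu$ gives a minimizer. This flow is positive on every edge, and the multipliers of $\mu\geq0$ vanish. Thus \eqref{eq:boundary}--\eqref{eq:main} give
\[
c=u(\cdot,\W)-u(\cdot,0)=\sum_{k=1}^q\lambda_ka_k-r\one
\]
for some $\lambda_k\geq0$ and $r\in\R$. Evaluating at the node $0$ shows that $r=0$.

\end{document}
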